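\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bbm,fullpage}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks]{hyperref}

\newcommand\R{\mathbb{R}}
\newcommand\E{\mathbb{E}}
\newcommand\pr{\mathbb{P}}
\newcommand\bt{\boldsymbol{\theta}}
\newcommand\bz{\boldsymbol{\zeta}}
\newcommand\bV{\mathbf{V}}
\newcommand\one{\mathbf{1}}
\newcommand\rmd{\mathrm{d}}
\newcommand\ind[1]{\mathbbm{1}\{#1\}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{Optimal rates for overlapping mini-batches under Gaussian scale mixture noise with infinite variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
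A mini-batch gradient method sees its $n$ observations only through $N$ weighted sums of sample gradients. We determine how accurate such a method can be in dimension $d$, when the scalar weights are chosen adaptively and observations may be reused. For the squared distance loss with isotropic stable or Student noise of tail index $\alpha\in(1,2)$, the minimax error per coordinate is
\[
n^{1/\alpha-1}M^{1/2-1/\alpha},\qquad M=\min\{n,\,N^2,\,N\sqrt d\},
\]
up to constants that depend only on the mixing law of the noise. For single-pass methods the same formula holds with $M=\min\{n,N\}$, while averaged SGD corresponds to $M=1$. Thus reuse gains only a constant in fixed dimension, but squares the effective number of batches in high dimension. The results hold for isotropic Gaussian scale mixtures whose mixing law has a bounded, regularly varying density and all negative moments. The upper bound extends to smooth strongly convex objectives with additive noise, at the cost of additional gradient steps.
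\end{abstract}

\section{Introduction}

In large-scale optimization, an iteration usually receives only the average of the sample gradients over a mini-batch. Clipping and other safeguards are then applied to this average. For a Gaussian location model nothing is lost, since the average is sufficient. When the variance is infinite, a batch average is dominated by a few large terms, which hide the information carried by the others.

For stochastic gradient descent (SGD) with infinite variance, moment bounds and stable limits were obtained in \cite{wang,bmy,bgy}. G{\l}owacki, Kulik and Soulier \cite{gks} extended this theory to growing batches. If the noise has tail index $\alpha\in(1,2)$, their Theorem~5.2 gives the Polyak--Ruppert average an error of order $n^{1/\alpha-1}$ after $n$ observations, up to a slowly varying factor. The batch sizes affect only the constant. This rate cannot be improved uniformly over classes defined by moment or tail bounds \cite{devroye,nekrasova}. These lower bounds count observations only, and they rest on asymmetric worst-case laws.

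For symmetric noise, nonlinear methods do better \cite{jakovetic,puchkin,vukovic}. In particular, Puchkin, Gorbunov, Kutuzov and Gasnikov \cite{puchkin} recover the rate $n^{-1/2}$ from medians of individual gradients, and also bound the variance of medians of batch averages. To reach $n^{-1/2}$, such methods inspect of order $n$ separate gradients.

We ask how far the rate of \cite{gks} can be improved by a method that receives only $N$ batch gradients. The method may choose batches and scalar weights adaptively, revisit observations, and process the answers in any way. We take additive noise $\sqrt V G$, where $G$ is standard Gaussian in $\R^d$ and $V$ is heavy-tailed. For the squared distance loss with stable or Student noise, the error per coordinate has order $n^{1/\alpha-1}M^{1/2-1/\alpha}$, where
\begin{itemize}
\item[a)] $M=1$ for averaged SGD, by \cite{gks};
\item[b)] $M=\min\{n,N\}$ for the best single-pass method (Theorem~\ref{th:single});
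\item[c)] $M=\min\{n,N^2,N\sqrt d\}$ for the best method overall (Theorems~\ref{th:upper} and~\ref{th:lower}).
\end{itemize}
The main result is c). It holds for all $n$, $N$ and $d$, without logarithmic factors. The upper bound in b) is a median of means argument as in \cite{puchkin}, and is included for comparison.

The gain in c) has a simple source. The inner product of the noise sums over two overlapping batches estimates the variance carried by their intersection. Hence the $2k$ row and column sums of a square array give information on $k^2$ cells, and the bad cells can be discarded. Square arrays are classical in group testing \cite{array}, and related scalings appear in the recovery of a support shared by many sparse vectors. There, correlations between $N$ measurements can identify a support of size about $N^2$ \cite{pal,fengler}. Ramesh, Murthy and Tyagi \cite{ramesh} show that, with $d$ vectors and independent Gaussian measurement matrices, the recoverable size is $N\sqrt d$ up to logarithms. These results concern non-adaptive measurements of exactly sparse vectors. We are not aware of an earlier result of type c).

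On the technical side, the difficulty is the lower bound for adaptive queries. Bounds for adaptive sparse recovery often control the total information acquired \cite{price}. Here that would lose logarithms, because locating one outlier yields many bits. We work with one observation at a time instead. For the bound $N\sqrt d$, we increase its variance and show that the likelihood hardly changes. For the bound $N^2$, we compare neighbouring dyadic values of its variance and chain these comparisons in Hellinger distance.

Section~\ref{sec:prel} describes the model. Section~\ref{sec:upper} presents the algorithm, Section~\ref{sec:lower} proves its optimality, and Section~\ref{sec:single} treats single-pass methods. Three lemmas are proved in the appendix.

\section{Preliminaries}\label{sec:prel}

Let $\xi_1,\dots,\xi_n$ be i.i.d.\ observations and $\psi(\bt;\xi)$ a loss, $\bt\in\R^d$. We seek a zero $\bt^*$ of $H(\bt)=\E[\nabla\psi(\bt;\xi_1)]$. The norm $\|\cdot\|$ is Euclidean and $\one=(1,\dots,1)^\top\in\R^n$. The following assumption is in force throughout.

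\begin{assumption}\label{as:noise}
We have $\nabla\psi(\bt;\xi_j)=H(\bt)+\bz_j$ with $\bz_j=\sqrt{V_j}\,G_j$. The $G_j$ are standard Gaussian in $\R^d$, the $V_j$ are copies of a variable $V>0$, and all of them are independent. The function $x\mapsto\pr(V>x)$ is regularly varying with index $-\alpha/2$, where $\alpha\in(1,2)$.
\end{assumption}

Write $\bV=(V_1,\dots,V_n)$. The constants $c,C>0$, and those implicit in $\asymp$, depend only on the law of $V$. In particular they do not depend on $n$, $N$ or $d$.

\begin{definition}\label{def:method}
A method with $N$ queries chooses, for $i=1,\dots,N$, weights $w_i\in\R^n$ and points $\bt_{i,1},\dots,\bt_{i,n}$, and receives
\[
\sum_{j=1}^n w_{ij}\nabla\psi(\bt_{i,j};\xi_j).
\]
Its choices and its output $\widehat\bt$ are measurable functions of the earlier answers and of an independent random seed. It is single-pass if $w_1,\dots,w_N$ have disjoint supports.
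\end{definition}

\begin{example}[Location model]\label{ex:location}
Let $\psi(\bt;\xi)=\frac12\|\bt-\xi\|^2$ and $\xi_j=\bt^*-\bz_j$. Then $H(\bt)=\bt-\bt^*$, and a query is equivalent to observing $\sum_jw_{ij}\xi_j$. Define the minimax error per coordinate
\[
R(n,N,d)=\inf\ \sup_{\bt^*\in\R^d}\ d^{-1/2}\,\E\|\widehat\bt-\bt^*\|,
\]
where the infimum is over methods with $N$ queries, which may know the law of $V$. Define $R_1(n,N,d)$ in the same way for single-pass methods.
\end{example}

\subsection{Regular variation}

We use Karamata's theorem, Potter's bounds and the uniform convergence theorem; see \cite[Chapter~1]{bgt}. For $x\ge1$ and $1\le m\le n$, set
\[
a(x)=\inf\Big\{t>0:\pr(\sqrt V>t)\le\frac1{2x}\Big\},\qquad
\varrho(n,m)=\frac{\sqrt m}{n}\,a\Big(\frac nm\Big).
\]
The function $a$ is positive, non-decreasing and regularly varying with index $1/\alpha$. If $V$ is positive $(\alpha/2)$-stable, the noise is isotropic $\alpha$-stable. If $V=\alpha/\chi^2_\alpha$, it is multivariate Student. In both cases
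\begin{equation}\label{eq:power}
\varrho(n,m)\asymp n^{1/\alpha-1}m^{1/2-1/\alpha}.
\end{equation}
From now on,
\[
M=\min\{n,\,N^2,\,N\sqrt d\}.
\]
We record two bounds. By Karamata's theorem, for every integer $b\ge1$,
\begin{equation}\label{eq:mu}
\E\sqrt{V_1+\dots+V_b}\le\big(b\,\E[V\ind{V\le a(b)^2}]\big)^{1/2}+b\,\E[\sqrt V\ind{V>a(b)^2}]\le Ca(b).
\end{equation}
Since $x/a(x)^2$ is regularly varying with index $1-2/\alpha>-1/\alpha$,
\begin{equation}\label{eq:slack}
n(m/n)^{1/\alpha}\le C\varrho(n,m)^{-2},\qquad1\le m\le n.
\end{equation}

\subsection{Adaptive linear measurements}

A \emph{scheme} of length $N\le n$ consists of measurable maps $w_i(y_1,\dots,y_{i-1})\in\R^n$, $i\le N$, whose values are orthonormal for every $y\in\R^{N\times d}$ with rows $y_i$. Let $A(y)$ be the $N\times n$ matrix with rows $w_i^\top$. Applied to $X\in\R^{n\times d}$, the scheme produces the \emph{transcript} $Y$ with rows $Y_i=w_i^\top X$, so that $Y=A(Y)X$.

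Any deterministic rule that makes $N$ adaptive measurements of the form $w^\top X$ can be simulated by a scheme of length $N\wedge n$. To see this, apply the Gram--Schmidt procedure and replace each redundant vector by a new one.

\begin{lemma}\label{lem:density}
If $X$ has density $F$, then $Y$ has density $y\mapsto\int_{\{x:A(y)x=y\}}F$, where the integral is with respect to Lebesgue measure on the affine subspace.
\end{lemma}

\begin{proof}
Complete the rows of $A(y)$ measurably to an orthonormal basis. This gives a scheme of length $n$, with matrix $\widetilde A$. Its transcript map is a bijection of $\R^{n\times d}$ with inverse $y\mapsto\widetilde A(y)^\top y$. This map preserves Lebesgue measure, by Fubini's theorem and induction on $n$: the vector $w_1$ is constant, and for fixed $y_1$ the other rows form a scheme in $w_1^\perp$. The full transcript therefore has density $F(\widetilde A(y)^\top y)$. Integrate over its last $n-N$ rows, on which $\widetilde A$ does not depend.
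\end{proof}

Thus the likelihood at $y$ is the same as if the matrix $A(y)$ had been fixed in advance.

\section{Moment bound for overlapping batches}\label{sec:upper}

The algorithm first spends its queries on finding good weights. It can then run gradient descent with these weights. Only the second part needs an assumption on $H$.

\begin{assumption}\label{as:H}
The map $H$ is continuously differentiable on $\R^d$, and $\nabla H(\bt)$ is symmetric with eigenvalues in $[\lambda_-,\lambda_+]\subset(0,\infty)$.
\end{assumption}

\begin{theorem}\label{th:upper}
Let Assumption~\ref{as:noise} hold, and let $n\ge6$, $N\ge12$. There is a procedure, depending only on $(n,N,d)$, which makes at most $N$ queries at an arbitrary point $\bt_0$ and returns weights $\bar w_j\ge0$ with sum one, together with the vector $H(\bt_0)+\bar\bz$, where $\bar\bz=\sum_j\bar w_j\bz_j$. It satisfies
\begin{equation}\label{eq:upper}
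\E\|\bar\bz\|^2\le Cd\,\varrho(n,M)^2.
\end{equation}
If Assumption~\ref{as:H} also holds, the iterates $\bt_{t+1}=\bt_t-\lambda_+^{-1}\sum_j\bar w_j\nabla\psi(\bt_t;\xi_j)$, which cost one further query each, satisfy
\begin{equation}\label{eq:descent}
\big(\E\|\bt_t-\bt^*\|^2\big)^{1/2}\le\Big(1-\frac{\lambda_-}{\lambda_+}\Big)^t\|\bt_0-\bt^*\|+\frac{C\sqrt d}{\lambda_-}\,\varrho(n,M).
\end{equation}
\end{theorem}

\paragraph{Comments:}
\begin{enumerate}
\item The procedure needs neither $\alpha$ nor the scale of the noise.
\item Each of its queries is a batch average or the difference of two batch sums. Ordinary mini-batches therefore suffice, with twice as many queries. Each observation is used $O(1+\log d)$ times in the search for the weights.
\item The last step below combines three estimates into one with finite variance. It is a variant of the median and medoid devices of \cite{puchkin,vukovic}.
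\end{enumerate}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Let $k=2^\kappa$, $\kappa\ge0$, be the largest power of two not exceeding
$\min\{N/12,\ \sqrt{n/6},\ 1\vee(\sqrt d/32)\}$, and set
\[
q=\Big\lfloor\min\Big\{\frac N{12k},\frac n{6k^2}\Big\}\Big\rfloor\ge1,\qquad
b=2\Big\lfloor\frac n{6qk^2}\Big\rfloor\ge2.
\]
Since $N\sqrt n\ge N^2\wedge n$, we have $qk^2\asymp Nk\wedge n\asymp M$ and $b\asymp n/M$. Form $3q$ disjoint groups of $k^2b$ consecutive observations. Each group is processed separately.

\emph{The procedure in one group.} For $i=0,\dots,\kappa$, divide the group into $4^i$ consecutive cells of equal size, called the cells of level $i$. Their size is a multiple of $b$, hence even. Choose disjoint sets of coordinates $D_1,\dots,D_\kappa\subset\{1,\dots,d\}$ with $|D_i|=512\cdot4^i$. This is possible because $1024k^2\le d$ whenever $\kappa\ge1$. Initially all observations are active. At stage $i=1,\dots,\kappa$, do the following.
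\begin{itemize}
\item Arrange the cells of level $i$ in a $2^i\times2^i$ array.
\item For each row and each column, query the sum of $(-1)^j\nabla\psi(\bt_0;\xi_j)$ over its active observations. The terms $H(\bt_0)$ cancel.
\item For each active cell $e$, let $\widehat W_e$ be the inner product of its row answer and its column answer over the coordinates in $D_i$, divided by $|D_i|$.
\item Deactivate the $r_i=\lfloor4^i2^{i-\kappa-2}\rfloor$ active cells with the largest $\widehat W_e$.
\end{itemize}
Ties are always broken by index. In total, at most a fraction $\sum_{i\le\kappa}2^{i-\kappa-2}\le1/2$ of the group is deactivated. Finally, query the average gradient over the active observations, and write the answer as $H(\bt_0)+Z$. The group uses at most $4k$ queries, so all groups together use at most $N$.

\emph{The error in one group.} For a cell $e$ put $W_e=\sum_{j\in e}V_j$. Let $Q$ be the sum of $\sqrt{W_e}$ over the cells of level $\kappa$. By subadditivity, the corresponding sum at every other level is at most $Q$. Let $T_i$ be the sum of the active $V_j$ after stage $i$, so that $T_0\le Q^2$.

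Condition on $\bV$ and on the noise in the coordinates $D_1\cup\dots\cup D_{i-1}$. This fixes the active set before stage $i$. Let $S_r$ and $S'_s$ be the sums of the active $V_j$ in row $r$ and column $s$, and suppose that these meet in an active cell $e$. Over $D_i$, the coordinates of the two answers are i.i.d.\ centred Gaussian pairs with variances $S_r,S'_s$ and covariance $W_e$. Hence $\widehat W_e$ has mean $W_e$ and variance at most $2S_rS'_s/|D_i|$. The conditional expectation of $\sum_{e\text{ active}}|\widehat W_e-W_e|$ is therefore at most
\[
\sqrt{\frac2{|D_i|}}\sum_r\sqrt{S_r}\sum_s\sqrt{S'_s}\le\sqrt{\frac2{|D_i|}}\,2^iT_{i-1}=\frac{T_{i-1}}{16}.
\]
If we removed the $r_i$ active cells with the largest $W_e$, every remaining cell would satisfy $\sqrt{W_e}\le Q/(r_i+1)$. The remaining total would then be at most $Q^2/(r_i+1)$. Ranking by $\widehat W_e$ instead increases this total by at most $\sum_{e\text{ active}}|\widehat W_e-W_e|$. Thus
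\[
\E[T_i\mid\bV]\le4\cdot8^{\kappa-i}\frac{Q^2}{k^2}+\frac1{16}\E[T_{i-1}\mid\bV],
\qquad\text{whence}\qquad
\E[T_\kappa\mid\bV]\le\frac{9Q^2}{k^2}.
\]

Let $\mathbf G$ be the $d\times k^2$ matrix with columns $W_e^{-1/2}\sum_{j\in e}\bz_j$, where $e$ has level $\kappa$. Given $\bV$, its entries are independent standard Gaussian variables. Since $k^2\le d$, we have $\E[\|\mathbf G\|_{\rm op}^2\mid\bV]\le Cd$; see \cite[Theorem~4.4.5]{vershynin}. Whatever the final active set is, $\|Z\|\le2(k^2b)^{-1}\|\mathbf G\|_{\rm op}\sqrt{T_\kappa}$. The conditional Cauchy--Schwarz inequality and \eqref{eq:mu} give
\begin{equation}\label{eq:group}
\E\|Z\|\le\frac{C\sqrt d}{k^3b}\,\E Q\le\frac{C\sqrt d\,a(b)}{kb}.
\end{equation}
Changing the sign of all noise vectors leaves the active sets unchanged, so $Z$ is symmetric.

\emph{Combining the groups.} Split the groups into $q$ triples. In each triple, take the midpoint of the two final answers that are closest to each other, and write it as $H(\bt_0)+Z'$. Let $r$ be the median of the three norms $\|Z_1\|,\|Z_2\|,\|Z_3\|$. The closest pair is at distance at most $2r$, and one of its members has noise of norm at most $r$. Hence
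\[
\|Z'\|^2\le4r^2\le4\sum_{l<l'}\|Z_l\|\,\|Z_{l'}\|,\qquad\E\|Z'\|^2\le12(\E\|Z\|)^2.
\]
Moreover, $Z'$ is symmetric. Return the average of the $q$ midpoints, which is a convex combination of sample gradients with known weights. By independence and \eqref{eq:group},
\[
\E\|\bar\bz\|^2\le\frac{Cd\,a(b)^2}{qk^2b^2}\le Cd\,\varrho(n,M)^2.
\]
Finally, Assumption~\ref{as:H} gives
$\|\bt_{t+1}-\bt^*\|\le(1-\lambda_-/\lambda_+)\|\bt_t-\bt^*\|+\|\bar\bz\|/\lambda_+$.
Iterating this proves \eqref{eq:descent}.
\end{proof}

\section{Optimality of the algorithm}\label{sec:lower}

The lower bound needs more regularity of the mixing law.

\begin{assumption}\label{as:density}
The variable $V$ has a bounded density $f$ that is regularly varying at infinity with index $-1-\alpha/2$, and $\E[V^{-p}]<\infty$ for every $p>0$.
\end{assumption}

\begin{theorem}\label{th:lower}
Let Assumptions~\ref{as:noise} and~\ref{as:density} hold in the location model, and let $n,N,d\ge1$. For every method with $N$ queries there is $\bt^*\in\R^d$ such that
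\begin{equation}\label{eq:lower}
\pr\big(\|\widehat\bt-\bt^*\|\ge c\sqrt d\,\varrho(n,M)\big)\ge\frac14.
\end{equation}
Moreover,
\[
R(n,N,d)\asymp\varrho\big(n,\min\{n,N^2,N\sqrt d\}\big).
\]
\end{theorem}

\paragraph{Comments:}
\begin{enumerate}
\item Assumption~\ref{as:density} holds for isotropic stable and Student noise. The lower bound applies to each admissible noise law separately, even when that law is known.
\item In the location model, SGD with deterministic scalar learning rates, batch sizes and averaging weights outputs a known constant plus one weighted sum of the observations. It is thus a method with one query, and no such schedule improves the order $a(n)/n$ of \cite[Theorem~5.2]{gks}.
\item We count queries, not arithmetic operations. Matrix weights, access to individual losses, and clipping of individual gradients inside a query are outside Definition~\ref{def:method}.
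\end{enumerate}

\paragraph{Complexity comparison.}
Assume \eqref{eq:power}. With $N$ queries, the sample size needed for a small error $\varepsilon$ per coordinate is
\[
n(\varepsilon,N)\asymp\max\Big\{\varepsilon^{-2},\ \varepsilon^{-\frac\alpha{\alpha-1}}\big(N^2\wedge N\sqrt d\big)^{-\frac{2-\alpha}{2(\alpha-1)}}\Big\}.
\]
Averaged SGD needs $\varepsilon^{-\alpha/(\alpha-1)}$ observations. The error $n^{-1/2}$ is attainable if and only if $N$ is at least of order $\max\{\sqrt n,\,n/\sqrt d\}$.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
For the upper bound, subtract the vector returned in Theorem~\ref{th:upper} from $\bt_0$. If $n<6$ or $N<12$, then $M$ is bounded and the sample mean suffices, by \eqref{eq:mu}.

For the lower bound, we may assume that $N\le n$ and that, given its seed, the method is a scheme applied to the matrix with rows $\xi_j^\top$. Put $A=A(y)$ and $\Sigma=A\,\mathrm{diag}(\bV)A^\top$. By Lemma~\ref{lem:density}, the transcript has, given $\bV$, the density
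\begin{equation}\label{eq:likelihood}
(2\pi)^{-Nd/2}(\det\Sigma)^{-d/2}\exp\Big(-\frac12\operatorname{tr}\big[(y-A\one\bt^{*\top})^\top\Sigma^{-1}(y-A\one\bt^{*\top})\big]\Big).
\end{equation}
Under the prior $\mathcal N(0,\lambda^{-1}I_d)$, the law of $\bt^*$ given $(\bV,Y)$ is therefore Gaussian with covariance $(\lambda+J)^{-1}I_d$, where
\[
J=\one^\top A^\top\Sigma^{-1}A\one.
\]
By Lemma~\ref{lem:bayes}, it suffices to prove $\E J\le C\varrho(n,M)^{-2}$ for every scheme and every $\bt^*$. For fixed $\bt^*$, a scheme applied to the observations is another scheme applied to the noise, with the same matrix $A$. We may thus take $\bt^*=0$.

Let $A_j$ be the $j$th column of $A$, and define
\[
s_j=A_j^\top\Sigma^{-1}A_j,\qquad\omega_j=A_j^\top\Sigma^{-1}A\one.
\]
Since $\Sigma=\sum_jV_jA_jA_j^\top$,
\begin{equation}\label{eq:identities}
\sum_jV_js_j=N,\qquad J=\sum_j\omega_j=\sum_jV_j\omega_j^2.
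\end{equation}
The Cauchy--Schwarz inequality gives $J\le\sum_j1/V_j$. Hence $\E J\le Cn$, which settles the case $M=n$. It remains to prove
\begin{subequations}
\begin{align}
\E J&\le C\varrho(n,N\sqrt d)^{-2}&&\text{if }N\sqrt d\le n,\label{eq:first}\\
\E J&\le C\varrho(n,N^2)^{-2}&&\text{if }N^2\le n.\label{eq:second}
\end{align}
\end{subequations}

Both proofs use the Cholesky factorization $\Sigma=LL^\top$ and the matrix $\Gamma=L^{-1}Y$. The first $i$ rows of $A$ and $L$ are measurable with respect to the $\sigma$-field $\mathcal F_{i-1}$ generated by $\bV,Y_1,\dots,Y_{i-1}$. Comparing \eqref{eq:likelihood} for the lengths $i$ and $i-1$ shows that the row $\Gamma_i$ is standard Gaussian and independent of $\mathcal F_{i-1}$. In particular, $\Gamma$ is independent of $\bV$.
\end{proof}

Since $(f*f)(x)\le2\sup_{[x/2,x]}f$, the uniform convergence theorem provides $x_0\ge1$ such that
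\begin{equation}\label{eq:subexp}
f(x)>0\quad\text{and}\quad(f*f)(x)\le Cf(x),\qquad x\ge x_0.
\end{equation}
Below we use the conventions $0\cdot\infty=0$ and $1/\infty=0$.

\begin{proof}[Proof of \eqref{eq:first}]
Put $m=N\sqrt d$ and
\[
z_j=Y^\top\Sigma^{-1}A_j,\qquad\sigma_j=\sqrt d\,s_j,\qquad\tau_j=\sigma_j+\big|\|z_j\|^2-ds_j\big|.
\]
We will see that the transcript cannot rule out an increase of $V_j$ by $1/\tau_j$. For $u\ge0$ define
\[
h(u)=\int_{x_0}^\infty xf(x)\ind{xu\le1}\,\rmd x,\qquad g(u)=\frac1{1+h(u)}.
\]
The function $g$ is continuous and non-decreasing, with $g(0)=0$ and $g\le1$. It is regularly varying at zero with index $1-\alpha/2\in(0,1/2)$. With $u_*=a(n/m)^{-2}$, Potter's bounds and Karamata's theorem give
\begin{equation}\label{eq:g}
g(tu)\le C\sqrt t\,g(u)\quad(t\ge1,\ u\ge0),\qquad
g(u_*)\asymp\frac{nu_*}m=\frac1{n\varrho(n,m)^2}.
\end{equation}

\emph{Step 1: increasing one variance.} Denote the density \eqref{eq:likelihood} at $\bt^*=0$ by $p_{\bV}(y)$. Keep $y$, and hence $A$, fixed, and replace $V_j$ by $V_j+x$, where $x\ge0$ and $x\tau_j\le1$. By the Sherman--Morrison formula, $s_j$ and $\omega_j$ are divided by $1+xs_j\le2$. The change in $\log p_{\bV}(y)$ is
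\[
-\frac d2\log(1+xs_j)+\frac{x\|z_j\|^2}{2(1+xs_j)}
\ge-\frac d2x^2s_j^2-\frac x2\big|\|z_j\|^2-ds_j\big|\ge-\frac12.
\]
Let $\Phi(\bV,y)$ be either $s_j$ or $\omega_j^2$, and let $e_j$ be the $j$th coordinate vector. We have shown that
\[
\ind{x\tau_j\le1}\,\Phi(\bV,y)\,p_{\bV}(y)\le4\sqrt e\,\Phi(\bV+xe_j,y)\,p_{\bV+xe_j}(y).
\]
Multiply by $xf(x)$ and integrate over $x\ge x_0$, over $y$, and over the law of $\bV$. On the right, substitute $v=V_j+x$. For $v\ge x_0$, \eqref{eq:subexp} gives $\int_{x_0}^vxf(x)f(v-x)\,\rmd x\le Cvf(v)$. Therefore
\begin{equation}\label{eq:insertion}
\E[\Phi\,h(\tau_j)]\le C\,\E[V_j\Phi].
\end{equation}

Now choose $j$ uniformly from $\{1,\dots,n\}$, independently of everything else, and write $(V,\sigma,\tau)$ for $(V_j,\sigma_j,\tau_j)$. By \eqref{eq:identities} and \eqref{eq:insertion} with $\Phi=s_j$,
\begin{equation}\label{eq:budget}
\E[V\sigma]=\frac mn,\qquad\E[\sigma h(\tau)]\le\frac{Cm}n.
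\end{equation}
With $\Phi=\omega_j^2$ we obtain $\E\sum_j(V_j+h(\tau_j))\omega_j^2\le C\,\E J$. Apply the Cauchy--Schwarz inequality to $\E J=\E\sum_j\omega_j$. Since $\E J<\infty$, this yields
\begin{equation}\label{eq:Jbound}
\E J\le Cn\,\E\Big[\frac1{V+h(\tau)}\Big].
\end{equation}

\emph{Step 2: comparing $\tau$ and $\sigma$.} For fixed $j$, the coefficients $\beta_i=(L^{-1}A_j)_i$ are $\mathcal F_{i-1}$-measurable, and $s_j=\sum_i\beta_i^2$, $z_j^\top=\sum_i\beta_i\Gamma_i$. Lemma~\ref{lem:martingale} gives
\begin{equation}\label{eq:tail}
\pr(\tau>u)\le84\,\E[1\wedge(\sigma/u)^2],\qquad u>0.
\end{equation}
Integrating against $\rmd g(u)$ and using \eqref{eq:g}, we find a constant $C_0$ such that
\begin{equation}\label{eq:compare}
\E g(\tau)\le84\,\E\Big[g(\sigma)+\sum_{l\ge0}4^{-l}g(2^{l+1}\sigma)\Big]\le C_0\,\E g(\sigma).
\end{equation}
By regular variation, we can fix $K>1$ and then $u_0>0$ such that
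\[
g(u/K)\le\frac{g(u)}{2C_0}\quad\text{and}\quad h(u)\ge1,\qquad u\le u_0.
\]

The event $\{\tau>u_0\}$ is negligible. Indeed, let $\eta=\alpha^{-1/2}<1$. By \eqref{eq:tail}, H\"older's inequality and the negative moments of $V$,
\[
\pr(\tau>u_0)\le C\,\E[\sigma^\eta]\le C(\E[V\sigma])^\eta=C(m/n)^\eta.
\]
A second use of H\"older's inequality, followed by \eqref{eq:slack} and \eqref{eq:g}, gives
\begin{equation}\label{eq:exception}
\E[(1+V^{-1})\ind{\tau>u_0}]\le C(m/n)^{1/\alpha}\le Cg(u_*).
\end{equation}

\emph{Step 3: conclusion.} We claim that on $\{\tau\le u_0\}$,
\[
g(\sigma)\le g(u_*)+\frac{g(\tau)}{2C_0}+C\,\frac{g(u_*)^2}{u_*}\,\sigma h(\tau).
\]
The first term suffices if $\sigma\le u_*$, and the second suffices if $\sigma\le\tau/K$. Otherwise $u_*<\sigma\le\tau<K\sigma$, and \eqref{eq:g} gives
\[
g(\sigma)\le g(\tau)=\frac{g(\tau)^2}\tau\,\tau\,(1+h(\tau))\le C\,\frac{g(u_*)^2}{u_*}\,2K\sigma h(\tau).
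\]
This proves the claim. Take expectations and use \eqref{eq:g}, \eqref{eq:budget}, \eqref{eq:compare} and \eqref{eq:exception}. We obtain $\E g(\tau)\le Cg(u_*)+\frac12\E g(\tau)$, hence $\E g(\tau)\le Cg(u_*)$. On $\{\tau\le u_0\}$ we have $1/(V+h(\tau))\le2g(\tau)$. Thus \eqref{eq:Jbound} and \eqref{eq:exception} yield $\E J\le Cng(u_*)\le C\varrho(n,m)^{-2}$.
\end{proof}

\begin{proof}[Proof of \eqref{eq:second}]
Put $m=N^2$ and condition throughout on $\Gamma$. This does not change the law of $\bV$.

\emph{Step 1: reduction to measurements of the variances.} The matrices $A$ and $\Sigma$ can be computed from at most $m$ adaptive scalar linear measurements of $\bV$. Indeed, $Y_1,\dots,Y_{i-1}$ determine $w_i$. We then measure $\Sigma_{il}=\sum_jw_{ij}w_{lj}V_j$ for $l\le i$, compute the $i$th row of $L$, and recover $Y_i=\sum_{l\le i}L_{il}\Gamma_l$.

Let $Z$ be the list of these measurements, and let $v_j=\E[V_j\mid Z]\in(0,\infty]$. Since $J$ and the $\omega_j$ are functions of $Z$, \eqref{eq:identities} gives $J=\sum_j\omega_j=\sum_jv_j\omega_j^2$. Hence
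\begin{equation}\label{eq:Jv}
J\le\sum_j1/v_j.
\end{equation}

\emph{Step 2: chaining over scales.} Let $I_0=(0,x_0]$ and $I_k=(2^{k-1}x_0,2^kx_0]$ for $k\ge1$. Put $\pi_k=\pr(V\in I_k)$. By Assumption~\ref{as:density}, after increasing $x_0$ if necessary so that $\pi_0>0$,
\begin{equation}\label{eq:shells}
\pi_k\asymp\pr(V>2^kx_0),\qquad\frac{\pi_{k+1}}{\pi_k}\to2^{-\alpha/2},\qquad\sup_{I_k}f\le C2^{-k}\pi_k.
\end{equation}
Let $P_{j,k}$ be the law of $Z$ given $V_j\in I_k$. Write $\mathcal H(P,P')^2=\int(\sqrt{\rmd P}-\sqrt{\rmd P'})^2$ for the squared Hellinger distance.

Fix $k\ge0$. Let $\Xi$ record the set $S=\{j:V_j\in I_k\cup I_{k+1}\}$ and the values $V_j$, $j\notin S$. Given $\Xi$, the variables $V_j$, $j\in S$, are i.i.d., and $Z$ is determined by at most $m$ adaptive linear measurements of them. After rescaling $I_k\cup I_{k+1}$ to length one, Lemma~\ref{lem:information} applies. By \eqref{eq:shells}, its constant does not depend on $k$. Thus
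\[
\sum_{j\in S}\mathcal H\big(\mathcal L(Z\mid\Xi,V_j\in I_k),\,\mathcal L(Z\mid\Xi,V_j\in I_{k+1})\big)^2\le Cm,
\]
where $\mathcal L$ denotes the law. We have $\pr(j\in S)\ge\pi_k$, and $\Xi$ has the same law given $V_j\in I_k$ as given $V_j\in I_{k+1}$. Taking expectations and using the joint convexity of $\mathcal H^2$, we get $\sum_j\mathcal H(P_{j,k},P_{j,k+1})^2\le Cm/\pi_k$. By the triangle and Minkowski inequalities, for $l<k$,
\begin{equation}\label{eq:chain}
\sum_j\mathcal H(P_{j,l},P_{j,k})^2\le Cm\Big(\sum_{i<k}\pi_i^{-1/2}\Big)^2\le\frac{Cm}{\pi_k}.
\end{equation}

\emph{Step 3: few variances are known to be small.} For $k\ge1$, define the $Z$-measurable event
\[
F_{j,k}=\big\{\pr(V_j>2^{k-1}x_0\mid Z)\le\pi_k/8\big\}.
\]
With $F=F_{j,k}$, the definition implies
\[
P_{j,k}(F)\le\frac18\pr(F),\qquad\sum_{l<k}\pi_lP_{j,l}(F)\ge\frac78\pr(F).
\]
Also, $P_{j,l}(F)\le2P_{j,k}(F)+2\mathcal H(P_{j,l},P_{j,k})^2$. It follows that
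$\frac58\pr(F)\le2\sum_{l<k}\pi_l\mathcal H(P_{j,l},P_{j,k})^2$, and \eqref{eq:chain} gives
\begin{equation}\label{eq:cleared}
\sum_j\pr(F_{j,k})\le\frac{Cm}{\pi_k}.
\end{equation}

Outside $F_{j,k}$ we have $v_j\ge c2^k\pi_k$. Let $k_*\ge1$ be the smallest integer with $2^{k_*}x_0\ge a(n/m)^2$. Then $2^{k_*}\asymp a(n/m)^2$ and $\pi_{k_*}\asymp m/n$. Considering the first $k\le k_*$ for which $F_{j,k}$ occurs, if there is one, we obtain
\[
\frac1{v_j}\le\frac{\mathbbm 1_{F_{j,1}}}{v_j}+C\sum_{k=2}^{k_*}\frac{\mathbbm 1_{F_{j,k}}}{2^k\pi_k}+\frac C{2^{k_*}\pi_{k_*}}.
\]
For the first term, use $1/v_j\le\E[1/V_j\mid Z]$ and H\"older's inequality. Then \eqref{eq:Jv} and \eqref{eq:cleared} yield
\[
\E J\le Cn\Big(\frac mn\Big)^{1/\alpha}+C\sum_{k=2}^{k_*}\frac m{2^k\pi_k^2}+\frac{Cn}{2^{k_*}\pi_{k_*}}.
\]
The ratio of consecutive terms in the sum tends to $2^{\alpha-1}>1$, so the sum is at most a constant times its last term. The second and third terms are therefore at most $Cn^2/(m\,a(n/m)^2)=C\varrho(n,m)^{-2}$. The first obeys the same bound by \eqref{eq:slack}.
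\end{proof}

\section{Single-pass methods}\label{sec:single}

We finally show that the gain in high dimension requires overlapping batches.

\begin{theorem}\label{th:single}
Let Assumptions~\ref{as:noise} and~\ref{as:density} hold in the location model. For all $n,N,d\ge1$,
\[
R_1(n,N,d)\asymp\varrho(n,n\wedge N).
\]
\end{theorem}

\paragraph{Complexity comparison.}
Under \eqref{eq:power} and for $N\le n$, the gain from reuse is
\[
\frac{R_1(n,N,d)}{R(n,N,d)}\asymp\min\{N,\sqrt d,n/N\}^{1/\alpha-1/2}.
\]
Consider the budget $N\approx n^{1/(1+r)}$ that corresponds to the batch sizes $b_i=i^r$ of \cite{gks}, with $0<r\le1$. Averaged SGD has error of order $n^{1/\alpha-1}$. The best single-pass method has error of order
\[
n^{-\frac12+\frac r{1+r}(\frac1\alpha-\frac12)}.
\]
With overlapping batches, the error is of order $n^{-1/2}$ as soon as $d\ge n^{2r/(1+r)}$.

\begin{proof}[Proof of Theorem~\ref{th:single}]
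Put $m=n\wedge N$. With $k=1$, the procedure of Section~\ref{sec:upper} is single-pass and has $q\asymp m$, which gives the upper bound. Small $n$ or $N$ are again handled by the sample mean.

For the lower bound, note that each query involves only fresh observations. Given $\bV$, $\bt^*$ and the past, $\sum_jw_{ij}\xi_j$ is Gaussian with mean $(w_i^\top\one)\bt^*$ and covariance $(\sum_jV_jw_{ij}^2)I_d$. Under a Gaussian prior, the posterior thus has the form required in Lemma~\ref{lem:bayes}, with
\[
J=\sum_{i:\,w_i\ne0}\frac{(w_i^\top\one)^2}{\sum_jV_jw_{ij}^2}.
\]
Let $b_i$ be the size of the support of $w_i$, and put $\phi(x)=x^2/a(x)^2$. Given $\bt^*$, the seed and the observations already used, the unused $V_j$ are i.i.d.\ with density $f$. By \eqref{eq:first} with $(n,N,d)=(b_i,1,1)$, the $i$th term has conditional expectation at most $C\phi(b_i)$.

The function $\phi$ is regularly varying with index $2-2/\alpha\in(0,1)$, so $\phi(b_i)\le C\phi(n/m)(1+b_im/n)$. There are at most $m$ non-zero queries, and $\sum_ib_i\le n$. Hence $\E J\le Cm\,\phi(n/m)=C\varrho(n,m)^{-2}$, and Lemma~\ref{lem:bayes} concludes the proof.
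\end{proof}

\appendix

\section{Lemmas}

\begin{lemma}\label{lem:bayes}
Let $\bt^*\sim\mathcal N(0,\lambda^{-1}I_d)$. Suppose that, given $\bV$, the seed and the answers, $\bt^*$ is Gaussian with covariance $(\lambda+J)^{-1}I_d$, where $J\ge0$ and $\E J\le\lambda$. Then for some value of $\bt^*$,
\[
\pr\big(\|\widehat\bt-\bt^*\|\ge c\sqrt{d/\lambda}\big)\ge1/4.
\]
\end{lemma}

\begin{proof}
By Markov's inequality, $J\le2\lambda$ with probability at least $1/2$. A standard Gaussian vector satisfies $\pr(\|G\|\ge c_0\sqrt d)\ge1/2$ for an absolute constant $c_0>0$. Among balls of a given radius, the one centred at the mean has the largest Gaussian measure. Hence $\|\widehat\bt-\bt^*\|\ge c_0\sqrt{d/(3\lambda)}$ with probability at least $1/4$ under the joint law, and so also for some fixed $\bt^*$.
\end{proof}

The next lemma uses the stopping argument of Lenglart \cite{lenglart}.

\begin{lemma}\label{lem:martingale}
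Let $(\mathcal F_i)$ be a filtration. For $i\le N$, let $\Gamma_i$ be $\mathcal F_i$-measurable, standard Gaussian in $\R^d$ and independent of $\mathcal F_{i-1}$, and let $\beta_i$ be real and $\mathcal F_{i-1}$-measurable. Put $s=\sum_i\beta_i^2$, $z=\sum_i\beta_i\Gamma_i$ and $\sigma=\sqrt d\,s$. Then for $u>0$,
\[
\pr\big(\sigma+\big|\|z\|^2-ds\big|>2u\big)\le21\,\E[1\wedge(\sigma/u)^2].
\]
\end{lemma}

\begin{proof}
Let $\tilde\beta_i=\beta_i\ind{\sqrt d\sum_{l\le i}\beta_l^2\le u}$, and let $\tilde s_i,\tilde z_i$ be the partial sums formed with these coefficients. Then $\sqrt d\,\tilde s_N\le\sigma\wedge u$, and nothing is changed on $\{\sigma\le u\}$. The sequence $\Delta_i=\|\tilde z_i\|^2-d\tilde s_i$ is a square integrable martingale. Its increments have conditional variance
\[
4\tilde\beta_i^2\|\tilde z_{i-1}\|^2+2d\tilde\beta_i^4=4\tilde\beta_i^2\Delta_{i-1}+2d(\tilde s_i^2-\tilde s_{i-1}^2).
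\]
Since $\E[\tilde\beta_i^2\Delta_{i-1}]=\E[\tilde\beta_i^2\Delta_N]$,
\[
\E\Delta_N^2=4\E[\tilde s_N\Delta_N]+2d\,\E\tilde s_N^2\le\tfrac12\E\Delta_N^2+(8+2d)\,\E\tilde s_N^2.
\]
Thus $\E\Delta_N^2\le20\,\E[\sigma^2\wedge u^2]$. The probability in the statement is at most $\pr(\sigma>u)+\pr(|\Delta_N|>u)$, and Chebyshev's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:information}
Let $U_1,\dots,U_K$ be i.i.d., with values in an interval of length one and with a density bounded by $\gamma$. Let $B_i=\ind{U_i\in I}$, where $1/\gamma\le\pr(U_i\in I)\le1-1/\gamma$. If $Z$ is determined by at most $m$ adaptive linear measurements of $(U_1,\dots,U_K)$, then
\[
\sum_{i=1}^K\mathcal H\big(\mathcal L(Z\mid B_i=0),\,\mathcal L(Z\mid B_i=1)\big)^2\le C_\gamma m,
\]
where $C_\gamma$ depends only on $\gamma$.
\end{lemma}

\begin{proof}
In this proof, constants depend only on $\gamma$. Applying a function to $Z$ can only decrease the Hellinger distances. We may therefore assume that the $U_i$ are centred, so that $|U_i|\le1$, and that $Z$ is the transcript of a scheme of length $m\le K$.

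Let $A$ be an $m\times K$ matrix with orthonormal rows, and let $\ell_i\in[0,1]$ be the squared norms of its columns. Then $\sum_i\ell_i=m$. For bounded integrable $f_i\ge0$ and every $z$,
\begin{equation}\label{eq:ball}
\int_{\{Au=z\}}\prod_if_i(u_i)\le e^{m/2}\prod_i(\sup f_i)^{\ell_i}\Big(\int f_i\Big)^{1-\ell_i}.
\end{equation}
This is Ball's argument for sections of the cube \cite{ball}; see also \cite{lpp}. It rests on the geometric Brascamp--Lieb inequality: if unit vectors $x_i$ and numbers $c_i>0$ satisfy $\sum_ic_ix_ix_i^\top=\mathrm{Id}$ on a Euclidean space, then $\int\prod_ig_i(\langle x,x_i\rangle)^{c_i}\,\rmd x\le\prod_i(\int g_i)^{c_i}$ for all integrable $g_i\ge0$. Apply it in $\ker A$, where the projection of the $i$th coordinate vector is $\sqrt{c_i}\,x_i$ with $c_i=1-\ell_i$. Take $g_i(t)=f_i((A^\top z)_i+\sqrt{c_i}\,t)^{1/c_i}$ and use $c_i^{-c_i}\le e^{\ell_i}$. Factors with $c_i=0$ are constant and are bounded by $\sup f_i$. This gives \eqref{eq:ball}.

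Let $f_0$ be the density of $U_i$, and let $p$ be the density of $Z$ given by Lemma~\ref{lem:density}. Fix $z$, and put $A=A(z)$ and $t=A^\top z$. On $\{Au=z\}$ we have $\langle t,u\rangle=\|z\|^2=\|t\|^2$. Apply \eqref{eq:ball} to $f_i(x)=f_0(x)e^{t_ix}$. Hoeffding's lemma gives $\int f_i\le e^{t_i^2/2}$. Moreover, $\sup f_i\le\gamma e^{|t_i|}$ and $\sum_i\ell_i|t_i|\le\sqrt m\,\|z\|$. Hence
\[
p(z)\le C^m\exp\big(-\tfrac12\|z\|^2+\sqrt m\,\|z\|\big)\le C^me^{-\|z\|^2/4}.
\]
Thus $\E e^{\|Z\|^2/8}\le C^m$, and $\E\|Z\|^2\le Cm$ by Jensen's inequality.

Given $B=(B_1,\dots,B_K)$, the $U_i$ are independent with densities bounded by $\gamma^2$. By Lemma~\ref{lem:density} and \eqref{eq:ball}, the conditional density satisfies $p(z\mid B)\le C^m$. Write $\mathcal I$ for mutual information and $\varphi$ for the standard Gaussian density on $\R^m$. Since the $B_i$ are independent,
\[
\sum_i\mathcal I(B_i;Z)\le\mathcal I(B;Z)\le\E\log\frac{p(Z\mid B)}{\varphi(Z)}\le Cm.
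\]
Finally, relative entropy dominates $\mathcal H^2$. By the triangle inequality through $\mathcal L(Z)$, the $i$th term in the statement is therefore at most $2\gamma\,\mathcal I(B_i;Z)$.
\end{proof}

\end{document}
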